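# Two Examples per Parameter: A Threshold for Keeping a Common Language

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper asks how much the agents of a society must hear in order to keep a language which they already nearly share.

We work in the model of [Cucker, Smale, and Zhou 2004]. Languages are functions in a convex class $\mathcal F$. At each step, every one of $k$ agents hears $m$ object-signal pairs from randomly chosen speakers and adopts the least squares fit. That paper proves that the society comes within $\tau$ of a common language, using a sample size which grows at least like $\tau^{-2}$. Its confidence bound becomes vacuous when $m$ is fixed and time increases, and its Remark 5(ii) reads this as the eventual disintegration of any shared language.

A vacuous bound does not decide the matter. Suppose there is no noise, so that every signal is heard exactly as it was produced. Then $d$ examples from one speaker determine a language with $d$ parameters. But a learner hears several speakers, and the fit may magnify their differences. We find the sample size below which this magnification is unavoidable.

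Call a space of functions *generic* if each of its non-zero elements is non-zero almost everywhere. We state our result first for a class which is a whole space. Section 4 gives quantitative statements, and versions for compact classes.

**Main Result.** *Let $\mathcal F$ be a generic space of dimension $d\ge2$.*

*If $d\le m\le 2d-1$ then, whatever the space and the distribution of objects, disagreement in a large well-mixed society grows exponentially with high probability, however small it is at the start. The growth lasts for a time exponential in $k$.*

*The number $2d-1$ is best possible for every $d$. For linear forms on a sphere and $m\ge 2d$, a small disagreement remains small with high probability in every society. In a well-mixed one it decays exponentially, at a rate independent of $k$.*

The number $2d$ has a heuristic explanation. Disagreement among speakers acts on a learner as noise, and least squares multiplies the variance of noise by roughly $d/(m-d)$. The closest earlier result makes this last point precise: [Mourtada 2019, Corollary 1] bounds the expected factor below by $d/(m-d+1)$ for every design (see also [Holzmüller 2020]). That bound concerns one step, a mean value, and noise of constant variance. Here the dynamic produces its own noise, which depends on the object. Moreover, the mean of an iterated random product may be infinite, or may grow while typical values decay (cf. [Derrida and Spohn 1988]). Our main task is to prove growth along typical trajectories. We borrow from Mourtada the device of treating the test point as one more sample point.

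Iterated least squares has also been studied under the name of model collapse, for one learner in [Dohmatob, Feng, and Kempe 2024] and on a directed graph in [Wu, Zhou, and Su 2026]. Those papers measure the distance to a true function under fresh label noise. Our setting has neither a true function nor noise.

## 2 Languages and societies

**Definition 1** A *generic setting* consists of a compact subset $X$ of Euclidean space, a Borel probability measure $\rho$ on $X$, and a $d$-dimensional space $\mathcal H$ of continuous real functions on $X$, such that $\rho\{h=0\}=0$ for all non-zero $h\in\mathcal H$. The class of *languages* is a closed convex set $\mathcal F\subseteq\mathcal H$.

Polynomials of bounded degree on a cube, with normalized Lebesgue measure, form a generic setting. So do linear forms on the unit sphere of $\mathbb R^d$, with the uniform measure. We call the latter the *spherical setting*.

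We give $\mathcal H$ the inner product of $L^2_\rho$. Define $\phi(x)\in\mathcal H$ by $h(x)=\langle h,\phi(x)\rangle$, and let $L=\max_X\|\phi\|$. By genericity, $\phi(x)$ lies in any given proper subspace with probability zero. Hence $d$ independent copies of it almost surely form a basis.

**Definition 2** A *society* is a $k\times k$ stochastic matrix $\Lambda=(\lambda_{ij})$ which is weakly irreducible, that is, $1$ is a simple eigenvalue and the only one of modulus $1$. We write $V$ for its stationary probability vector and $\lambda_*=\max_{i,j}\lambda_{ij}$. The society is *well-mixed* if all $\lambda_{ij}$ equal $1/k$.

For a state $f=(f_1,\dots,f_k)\in\mathcal F^k$ put
$$\bar f=\sum_iV_if_i,\qquad D(f)^2=\sum_iV_i\|f_i-\bar f\|^2 .$$
When $V$ is uniform, $\sqrt k\,D(f)$ is the distance from $f$ to the diagonal of $\mathcal F^k$. The disagreement heard by agent $i$ is
$$\operatorname{var}_i(f)=\sum_j\lambda_{ij}\|f_j-(\Lambda f)_i\|^2=\frac12\sum_{j,l}\lambda_{ij}\lambda_{il}\|f_j-f_l\|^2 .$$
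Since $V^{\mathrm T}\Lambda=V^{\mathrm T}$,
$$\sum_iV_i\operatorname{var}_i(f)=D(f)^2-D(\Lambda f)^2.\tag{1}$$

A few eccentric agents can make $D$ large, so we also use a quantile.

**Definition 3** For $\sigma\ge0$ let
$$q_i(f,\sigma,x)=\sum_{j,l}\lambda_{ij}\lambda_{il}\,\mathbf 1\{|f_j(x)-f_l(x)|\ge\sigma\}.$$
For $0<p<1$, the *width* $w_p(f)$ is the largest $\sigma$ such that $\int q_i(f,\sigma,x)\,d\rho(x)\ge p$ for all $i$.

By Markov's inequality and (1),
$$D(f)\ge\sqrt{p/2}\;w_p(f).\tag{2}$$
The width is positive if, for instance, the $f_i$ are distinct and $\lambda_*<1-p$.

## 3 The learning dynamic

Fix $m\ge d$. At each step agent $i$ draws objects $x_1,\dots,x_m$ from $\rho$ and speakers $J_1,\dots,J_m$ from the $i$th row of $\Lambda$. All draws, for all agents and times, are independent. If the present state is $f$, her next language is
$$f_i'=\arg\min_{h\in\mathcal F}\sum_{r=1}^m\big(h(x_r)-f_{J_r}(x_r)\big)^2.\tag{3}$$
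This is the dynamic of [Cucker, Smale, and Zhou 2004] without noise. We write $f^{(t)}$ for the state at time $t$. We leave out $m<d$ because the data then fail to determine a language in $\mathcal H$.

The operator $S=\sum_r\phi(x_r)\phi(x_r)^{\mathrm T}$ is almost surely invertible, so (3) has a unique solution. The minimizer over all of $\mathcal H$ is
$$\hat f_i=\sum_{r=1}^mA_rf_{J_r},\qquad A_r=S^{-1}\phi(x_r)\phi(x_r)^{\mathrm T},\qquad\sum_rA_r=\mathrm{Id},\tag{4}$$
and $f_i'=\hat f_i$ whenever $\hat f_i\in\mathcal F$.

The usual argument for finite voter models shows that disintegration is never permanent.

**Proposition 1** *Almost surely, from some time on, all agents speak one fixed language $f_\infty$.*

PROOF. An agent whose speakers all use one language adopts it. In particular, a common language is kept forever.

The rows of $\Lambda^n$ tend to $V^{\mathrm T}$, so there are an agent $o$ and an $n$ with $(\Lambda^n)_{io}>0$ for all $i$. Let $I_s=\{i:(\Lambda^s)_{io}>0\}$. With a positive probability which does not depend on the state, every agent of $I_{s+1}$ hears only agents of $I_s$ at step $s+1$, for all $s<n$. Then everybody speaks the initial language of $o$. Successive blocks of $n$ steps give independent trials. □

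Stability should therefore be required uniformly over societies.

**Definition 4** A language $g\in\mathcal F$ is *stable* for the sample size $m$ if for all $\tau,\delta>0$ there is $\sigma>0$ such that, in every society,
$$\max_i\|f^{(0)}_i-g\|\le\sigma\quad\Longrightarrow\quad\operatorname{Prob}\Big\{\sup_tD(f^{(t)})\ge\tau\Big\}\le\delta .$$

## 4 Statement of the Main Result

**Theorem 1** *Consider a generic setting with $d\ge2$, and let $d\le m\le2d-1$. There is $p_0\in(0,1/2)$ such that for each $p\in(0,p_0]$ there are $T\in\mathbb N$ and $c>0$, depending only on $\mathcal H,\rho,m,p$, with the following property. If $\lambda_*\le c$ and $N\ge1$, each conclusion below holds with probability at least*
$$1-2NT^2k\,e^{-c/\lambda_*}.$$

**(i)** *If $\mathcal F=\mathcal H$, then $w_p(f^{(nT)})\ge2^nw_p(f^{(0)})$ for all $n\le N$.*

**(ii)** *Let $\mathcal F$ be any closed convex set containing the ball of radius $R>0$ about $\bar f^{(0)}$. If the society is well-mixed and $2^Nw_p(f^{(0)})\ge R$, then $D(f^{(t)})>cR$ for some $t\le NT$.*

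For the other direction define
$$\kappa=\kappa(m)=\sup_{\|u\|=1}m\,\mathbf E\|A_1u\|^2\in(0,\infty].$$
Let $\alpha\ge 0$ be the least number with $D(\Lambda f)\le\alpha D(f)$ for all $f\in\mathcal H^k$. By (1), $\alpha\le1$. For symmetric $\Lambda$ it is the second largest modulus of an eigenvalue, and for a well-mixed society it is $0$. Put $V_*=\max_iV_i$.

**Theorem 2** *Consider a generic setting with $\kappa<1$, and any society.*

**(i)** *If $\mathcal F=\mathcal H$, then*
$$\mathbf E\,D(f^{(t)})^2\le\big(\kappa+(1-\kappa)\alpha^2\big)^tD(f^{(0)})^2 .$$
*Moreover $\mathbf Ef_\infty=\bar f^{(0)}$ and*
$$\mathbf E\|f_\infty-\bar f^{(0)}\|^2\le\frac{\kappa V_*}{1-\kappa+\kappa V_*}\,D(f^{(0)})^2 .$$

**(ii)** *Let $g\in\mathcal H$, let $\mathcal F$ be $\mathcal H$ or a ball centered at $g$, and put $\sigma^2=\sum_iV_i\|f_i^{(0)}-g\|^2$. Then, for all $\tau>0$,*
$$\operatorname{Prob}\Big\{\sup_tD(f^{(t)})\ge\tau\Big\}\le\frac{\sigma^2}{\tau^2},\qquad(1-\kappa)(1-\alpha^2)\sum_{t\ge0}\mathbf E\,D(f^{(t)})^2\le\sigma^2 .$$

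**Theorem 3** *In the spherical setting with $d\ge2$ and $m\ge d+2$,*
$$\kappa(m)<1-\frac{(m-1)(m-2d)}{m(m-d-1)} .$$
*In particular, $\kappa(m)<1$ for all $m\ge2d$.*

**Corollary 1** *Let $d\ge2$. If $d\le m\le2d-1$, then no interior point of $\mathcal F$ is stable, in any generic setting. If $m\ge2d$ then, in the spherical setting, every language is stable when $\mathcal F=\mathcal H$, and the center is stable when $\mathcal F$ is a ball.*

PROOF. Suppose $\mathcal F$ contains the ball of radius $R$ about $g$, and let $h\ne0$ be arbitrarily small. In a well-mixed society of even size, let half of the agents speak $g+h$ and half $g-h$. The width $w_{p_0}$ of this state is positive and independent of $k$. By Theorem 1(ii), the probability that $D$ ever exceeds $cR$ tends to $1$ as $k\to\infty$. The second assertion follows from Theorems 2(ii) and 3. □

**Corollary 2** *In the situation of Theorem 1(i), let the society be well-mixed and $w_p(f^{(0)})>0$. There are $c',C'>0$ such that a common language is first reached between times $e^{c'k}$ and $e^{C'k}$, with probability tending to $1$ as $k\to\infty$.*

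PROOF. For the lower bound take $N=\lfloor e^{ck/2}\rfloor$ in Theorem 1(i). For the upper bound repeat the proof of Proposition 1 with $I_s$ the set of the first $\min(2^s,k)$ agents. A trial takes $\lceil\log_2k\rceil$ steps and succeeds with probability at least
$$\exp\Big(-2m\sum_{2^s<k}2^s\ln(k/2^s)\Big)=e^{-O(mk)}.\qquad\square$$

## 5 Proof of Theorem 1

The proof combines a geometric inequality for the weights of least squares with a branching process which records who heard whom. Throughout this section $d\ge2$ and $d\le m\le2d-1$.

### 5.1 The weights of least squares

Let $x_0,\dots,x_m$ be independent with law $\rho$. Write $\phi_r=\phi(x_r)$ and $S_r=\sum_{s\ne r}\phi_s\phi_s^{\mathrm T}$. For $r\ne s$ define
$$b_{rs}=\langle\phi_r,S_r^{-1}\phi_s\rangle,\qquad a_{rs}=b_{rs}b_{sr}.$$
Thus $b_{rs}$ is the weight of the signal at $x_s$ when the signal at $x_r$ is predicted from the other $m$ points. As a function of $x_r$ it is almost surely a non-zero element of $\mathcal H$. Hence $b_{rs}\neq0$ almost surely.

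The $b_{rs}$ may have infinite variance, but the products $a_{rs}$ are bounded.

**Lemma 1** *Almost surely $0\le a_{rs}\le1$. Moreover, $m\,\mathbf Ea_{01}>1$.*

PROOF. Let $Q$ be the orthogonal projection of $\mathbb R^{m+1}$ onto $\{z:\sum z_r\phi_r=0\}$, a space of dimension $m+1-d$. Its entries are $Q_{rs}=\delta_{rs}-\langle\phi_r,\tilde S^{-1}\phi_s\rangle$, where $\tilde S=S_r+\phi_r\phi_r^{\mathrm T}$. The Sherman–Morrison formula gives
$$Q_{rr}=\frac1{1+\langle\phi_r,S_r^{-1}\phi_r\rangle}>0,\qquad b_{rs}=-\frac{Q_{rs}}{Q_{rr}}.$$
Therefore $a_{rs}=\langle u_r,u_s\rangle^2$ for the unit vectors $u_r=Qe_r/\|Qe_r\|$. This proves the first assertion.

The operator $\Theta=\sum_ru_ru_r^{\mathrm T}$ on the range of $Q$ has trace $m+1$. By Cauchy–Schwarz,
$$m+1+\sum_{r\ne s}a_{rs}=\operatorname{tr}\Theta^2\ge\frac{(m+1)^2}{m+1-d}.\tag{5}$$
This is the bound of [Welch 1974]. By exchangeability it gives $m\,\mathbf Ea_{01}\ge d/(m+1-d)$, which exceeds $1$ if $m\le2d-2$.

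Now let $m=2d-1$. We must show that (5) is strict with positive probability. Equality forces $\Theta=2\,\mathrm{Id}$, and hence
$$\sum_{s\ne0}a_{0s}=\langle u_0,\Theta u_0\rangle-1=1.\tag{6}$$
Choose $y_0,\dots,y_d$ in the support of $\rho$ such that any $d$ of the $\phi(y_j)$ are independent, and consider
$$(x_0,\dots,x_m)=(y_0,y_1,y_2,y_2,\dots,y_d,y_d).$$
Every $S_r$ is invertible at this configuration. Let $h\ne0$ vanish at $y_2,\dots,y_d$, so that $h(y_0)h(y_1)\ne0$. Since $Q$ annihilates the vector $(h(x_r))_r$, we have $u_0=\pm u_1$ and $a_{01}=1$.

If (6) held, then $Q_{0s}=0$ for all $s\ge2$. The vector $Qe_0$ would then be a non-trivial linear relation between $\phi(y_0)$ and $\phi(y_1)$, which is impossible as $d\ge2$. So (5) is strict at this configuration. By continuity it is strict on a neighborhood, and this neighborhood has positive measure. □

### 5.2 A branching process

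Consider the tree whose vertices are the finite words $v$ in the letters $1,\dots,m$, with root $\emptyset$. Attach to the vertices independent points $x_v$ of law $\rho$. The tuple $(x_v,x_{v1},\dots,x_{vm})$ gives the edge from $v$ to $vr$ three numbers, $b_{0r}$, $b_{r0}$ and $a_{0r}$. Let $b_v$, $b_v^*$ and $a_v$ be their respective products along the path from the root to $v$. Then $a_v=b_vb_v^*\in[0,1]$.

**Lemma 2** *There is $p_1>0$, depending only on $\mathcal H,\rho,m$, with the following property. For all $p\in(0,1)$ and $Z>0$ there is $T\ge1$ such that*
$$\operatorname{Prob}\Big\{\sum_{|v|=T}\min(b_v^2,1)\,q_v(x_v)\ge Z\Big\}\ge p_1$$
*for all measurable functions $q_v:X\to[0,1]$ with $\int q_v\,d\rho\ge p$.*

PROOF. *A martingale.* The kernel $K(x,y)=m\,\mathbf E[a_{01}\mid x_0=x,\,x_1=y]$ is symmetric and takes values in $[0,m]$. It defines a compact self-adjoint operator on $L^2_\rho$. By Lemma 1 its largest eigenvalue satisfies $\gamma\ge\langle1,K1\rangle>1$.

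Taking the absolute value of a maximizer of the quadratic form, we obtain an eigenfunction $\psi\ge0$ with $\int\psi^2d\rho=1$. Also $\psi=\gamma^{-1}K\psi\le m$. Put
$$M_n=\gamma^{-n}\psi(x_\emptyset)\sum_{|v|=n}a_v\psi(x_v).$$
This is an additive martingale of the kind studied in [Biggins 1977]. Indeed, let $\mathcal G_n$ be generated by the points of depth at most $n$. Given $\mathcal G_n$, the sums $\sum_ra_{0r}\psi(x_{vr})$ belonging to the vertices $v$ of depth $n$ are independent, lie in $[0,m^2]$, and have means $\gamma\psi(x_v)$. Using $a_v^2\le a_v$ we get
$$\mathbf E[M_{n+1}\mid\mathcal G_n]=M_n,\qquad\operatorname{Var}(M_{n+1}\mid\mathcal G_n)\le m^3\gamma^{-n-1}M_n .$$
Hence $\mathbf EM_n=1$ and $\mathbf EM_n^2\le C_0:=1+m^3/(\gamma-1)$.

*Reversal of paths.* Fix $v$ of depth $n$. The numbers $b_v$ and $b_v^*$ depend only on the $n+1$ points along the path to $v$ and on $n$ groups of $m-1$ sibling points, one group for each edge. Reverse the order of the points on the path and the order of the groups. This preserves the joint law, interchanges $b_v$ and $b_v^*$, and leaves $\psi(x_\emptyset)a_v\psi(x_v)$ unchanged.

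Consequently the vertices with $|b_v|\ge|b_v^*|$ contribute at least $1/2$ to $\mathbf EM_n$. For these vertices,
$$\min(b_v^2,1)\ge a_v.\tag{7}$$

*Good vertices.* Let $X_\eta$ be the set of $x$ such that $\operatorname{Prob}\{|b_{01}|<\eta\mid x_0=x\}\le p/4$. As $\eta\downarrow0$ it increases to a set of full measure. Choose $\eta\in(0,1)$ with $\int_{X\setminus X_\eta}\psi^2d\rho\le1/4$. The vertices with $x_v\notin X_\eta$ contribute
$$\gamma^{-n}\langle\psi,K^n(\psi\mathbf 1_{X\setminus X_\eta})\rangle=\int_{X\setminus X_\eta}\psi^2d\rho\le\frac14$$
to $\mathbf EM_n$.

Call $v$ of depth $n$ *good* if $|b_v|\ge|b_v^*|$ and $x_v\in X_\eta$. The part of $M_n$ coming from good vertices has mean at least $1/4$ and second moment at most $C_0$. By the Paley–Zygmund inequality it is at least $1/8$ with probability at least $1/(64C_0)$. On this event, which belongs to $\mathcal G_n$,
$$\sum_{v\text{ good}}a_v\ge\frac{\gamma^n}{8m^2}.\tag{8}$$

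*The last generation.* Put $T=n+1$. For good $v$, let $I_v$ be the indicator that the edge from $v$ to $v1$ has $|b_{01}|\ge\eta$ and that $q_{v1}(x_{v1})\ge p/2$. We have $\rho\{q_{v1}\ge p/2\}\ge p/2$. So, given $\mathcal G_n$, the $I_v$ are independent with means at least $p/4$.

On the event (8), the variable $Y=\sum_{v\text{ good}}a_vI_v$ has conditional mean $\mu\ge p\gamma^n/(32m^2)$ and conditional variance at most $\mu$. For large $n$, Chebyshev's inequality gives $Y\ge\mu/2$ with conditional probability at least $1/2$. By (7), the sum in the statement is at least $\eta^2pY/2$. This proves the lemma with $p_1=1/(128C_0)$ and $n$ large enough. □

### 5.3 Doubling the width

For a real random variable $\xi$ let $\operatorname{conc}(\xi,\ell)=\sup_y\operatorname{Prob}\{y\le\xi\le y+\ell\}$. We use two classical inequalities.

**Proposition 2** **(i)** ([Rogozin 1961]) *There is an absolute constant $C_1$ such that, for finitely many independent $\xi_v$ and $0<\ell_v\le\ell$,*
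$$\operatorname{conc}\Big(\sum_v\xi_v,\ell\Big)\le C_1\ell\Big(\sum_v\ell_v^2\big(1-\operatorname{conc}(\xi_v,\ell_v)\big)\Big)^{-1/2}.$$

**(ii)** ([McDiarmid 1989]) *Let $U$ be a function of independent variables which changes by at most $c_j$ when only the $j$th variable is changed. Then $\operatorname{Prob}\{U\le\mathbf EU-\varepsilon\}\le\exp(-2\varepsilon^2/\sum_jc_j^2)$ for all $\varepsilon>0$.* □

Call a state $f$ *$c$-interior* if $\mathcal F$ contains a closed ball, with center $g$ and radius $R>0$, such that
$$\sum_j\lambda_{ij}\mathbf 1\{\|f_j-g\|>cR\}\le c\qquad\text{for all }i.$$
When $\mathcal F=\mathcal H$, every state is $c$-interior.

**Proposition 3** *For each $p\in(0,p_1/8]$ there are $T$ and $c_1>0$, depending only on $\mathcal H,\rho,m,p$, such that the following holds. If $\lambda_*\le c_1$ and $f^{(0)}$ is $c_1$-interior, then*
$$\operatorname{Prob}\{w_p(f^{(T)})\ge2w_p(f^{(0)})\}\ge1-kTe^{-c_1/\lambda_*}.$$

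PROOF. We may assume $\sigma:=w_p(f^{(0)})>0$. Take $T$ from Lemma 2 with $Z=512C_1^2$, and put $\nu=2m^T$.

Given a state $f$, an agent $i$ and $s\ge0$, consider the following experiment on two copies of the tree, cut at depth $s$.

- Label each root by an agent drawn from row $i$ of $\Lambda$. Label each child of a vertex with label $j$ by an agent drawn from row $j$.
- Place a point of law $\rho$ at every vertex, using the same point $x$ at the two roots. All other draws are independent.
- Give each leaf the language which its label speaks in $f$. Working toward the roots, give each other vertex the solution of (3) for the points and languages of its children.

Let $U_{i,s}(f)$ be the probability that the two root languages differ by at least $2\sigma$ at $x$. Thus $U_{i,0}(f)=\int q_i(f,2\sigma,x)\,d\rho(x)$.

*Step 1. We show that $U_{i,T}(f^{(0)})\ge p_1/4$ if $c_1$ is small.* Write $f=f^{(0)}$, and first run the experiment with (4) in place of (3). The value at $x$ of the first root language is then
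$$\sum_{|v|=T}\xi_v,\qquad\xi_v=b_vf_{J_v}(x_v),$$
where $J_v$ is the label of $v$.

Condition on the labels of the non-leaf vertices. Let $q_v=q_j(f,\sigma,\cdot)$, where $j$ labels the parent of $v$. By Lemma 2, with probability at least $p_1$ the points satisfy $\sum_v\min(b_v^2,1)q_v(x_v)\ge Z$. Fix such points, and fix the whole second tree. The $\xi_v$ are now independent.

Put $\ell_v=\frac\sigma2\min(|b_v|,1)$. If two independent copies of $\xi_v$ fall in one interval of length $\ell_v$, the two speakers differ by less than $\sigma$ at $x_v$. Hence $\operatorname{conc}(\xi_v,\ell_v)^2\le1-q_v(x_v)$, and so $1-\operatorname{conc}(\xi_v,\ell_v)\ge q_v(x_v)/2$. By Proposition 2(i),
$$\operatorname{conc}\Big(\sum_v\xi_v,4\sigma\Big)\le\frac{8\sqrt2\,C_1}{\sqrt Z}=\frac12 .$$
So the unconstrained root languages differ by at least $2\sigma$ at $x$ with probability at least $p_1/2$.

Now let $g,R$ be as in the definition of a $c_1$-interior state. Each leaf label is conditionally drawn from a row of $\Lambda$. Hence all leaf languages are within $c_1R$ of $g$, except with probability at most $\nu c_1$.

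Since $\sum A_r=\mathrm{Id}$, all the unconstrained languages in the two trees are then within $\Xi c_1R$ of $g$. Here $\Xi$ is an almost surely finite function of the points, whose law depends only on $\mathcal H,\rho,m,T$. If $\Xi\le1/c_1$, these languages lie in $\mathcal F$, and the constrained and unconstrained experiments coincide. It suffices to choose $c_1$ with $\nu c_1+\operatorname{Prob}\{\Xi>1/c_1\}\le p_1/4$.

*Step 2. We compare the experiment with the dynamic.* Let $f$ be any state, $f'$ its random successor, and $s<T$. Averaging over the points, we may write
$$U_{i,s}(f')=\mathbf E_J\,\Psi\big((f'_{J_v})_v\big).$$
Here $\Psi$ takes values in $[0,1]$, $v$ runs over the at most $\nu$ leaves, and $\mathbf E_J$ averages over the labels.

The leaf labels are distinct except with probability at most $\nu^2\lambda_*$. Given distinct labels, the $f'_{J_v}$ are independent. They then have the same joint law as the languages at depth $s$ in the experiment of depth $s+1$ built on $f$. Therefore
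$$\mathbf E\,U_{i,s}(f')\ge U_{i,s+1}(f)-\nu^2\lambda_* .$$

The languages $f_1',\dots,f_k'$ are independent. Changing $f_j'$ changes $U_{i,s}(f')$ by at most the probability that some leaf has label $j$, hence by at most $\nu(\Lambda^{s+1})_{ij}$. The entries of $\Lambda^{s+1}$ are at most $\lambda_*$, so the squares of these bounds sum to at most $\nu^2\lambda_*$.

Let $\varepsilon=p_1/(16T)$, and decrease $c_1$ so that $c_1\le\varepsilon^2/\nu^2$. Proposition 2(ii) gives
$$\operatorname{Prob}\{U_{i,s}(f')<U_{i,s+1}(f)-2\varepsilon\}\le e^{-c_1/\lambda_*}.$$
Apply this conditionally on $f=f^{(T-s-1)}$, for all $s<T$ and all $i$. With probability at least $1-kTe^{-c_1/\lambda_*}$,
$$U_{i,0}(f^{(T)})\ge U_{i,T}(f^{(0)})-2\varepsilon T\ge p_1/8\ge p\qquad\text{for all }i.$$
This says that $w_p(f^{(T)})\ge2\sigma$. □

### 5.4 Proof of Theorem 1

Let $p_0=\min\{p_1/8,\,1/(20m)\}$, and take $T$ and $c_1$ from Proposition 3. We shall choose $c\le\min\{c_1,1/6\}$. Part (i) follows by applying that proposition $N$ times.

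For part (ii) we must rule out that the society drifts to the boundary of $\mathcal F$ while still nearly in agreement. Write $w_t=w_p(f^{(t)})$. The constants $K_0,K_1,K_2$ below depend only on $\mathcal H,\rho,m,p$.

*A center for each state.* There is $K_0$ such that $\rho\{|h|\ge\|h\|/K_0\}\ge1/2$ for all $h\in\mathcal H$. Otherwise, by compactness, some $h$ of norm $1$ would vanish on a set of measure at least $1/2$.

By the definition of $w_t$, two random agents differ by more than $w_t$ at a random object with probability at most $p$. So at most a fraction $2p$ of the pairs of agents are more than $K_0w_t$ apart in norm. Hence we may choose the language $g_t$ of some agent so that all but at most $2pk$ agents are within $K_0w_t$ of $g_t$ at time $t$.

*The motion of the center.* In (3), the vector $(f_i'(x_r))_r$ is the Euclidean projection of $(f_{J_r}(x_r))_r$ onto a closed convex set containing $(g_t(x_r))_r$. Such a projection does not increase distances, so
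$$\|f_i^{(t+1)}-g_t\|\le L\sqrt{m\|S^{-1}\|}\;\max_r\|f^{(t)}_{J_r}-g_t\|.$$
Thus, for a suitable $K_1$, each agent lands within $K_1w_t$ of $g_t$ with conditional probability at least $1-2pm-\frac1{10}\ge\frac45$.

By Proposition 2(ii), at least half of the agents do so, except with probability $e^{-k/6}$. One of them is also within $K_0w_{t+1}$ of $g_{t+1}$, and then
$$\|g_{t+1}-g_t\|\le K_1w_t+K_0w_{t+1}.\tag{9}$$

*Conclusion.* With probability at least $1-NT(kTe^{-c_1k}+e^{-k/6})$, two things hold for every $t<NT$: inequality (9), and $w_{t+T}\ge2w_t$ whenever $f^{(t)}$ is $c_1$-interior. This probability is at least the one claimed. Suppose that, on this event, $D(f^{(t)})\le cR$ for all $t\le NT$.

By (2), $w_t\le cR\sqrt{2/p}$ for these $t$. At least three quarters of the agents are within $2cR$ of $\bar f^{(t)}$, so
$$\|g_t-\bar f^{(t)}\|\le2cR+K_0w_t.\tag{10}$$

We show by induction on $t\le NT$ that $f^{(t)}$ is $c_1$-interior. If this holds at all earlier times, then up to time $t$ the widths at least double along each residue class modulo $T$. Therefore
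$$\sum_{s\le t}w_s\le2TcR\sqrt{2/p}.$$
With (9) and (10) this gives $\|\bar f^{(t)}-\bar f^{(0)}\|\le K_2cR$. If $K_2c\le1/2$, the ball of radius $R/2$ about $\bar f^{(t)}$ lies in $\mathcal F$. The fraction of agents farther than $c_1R/2$ from $\bar f^{(t)}$ is at most $4c^2/c_1^2$, which is at most $c_1$ for small $c$. The induction is complete.

It follows that $w_{NT}\ge2^Nw_0\ge R$. This contradicts $w_{NT}\le cR\sqrt{2/p}$ once $c<\sqrt{p/2}$. □

## 6 Proofs of Theorems 2 and 3

### 6.1 Proof of Theorem 2

Condition on the present state $f$. By (4),
$$\hat f_i-(\Lambda f)_i=\sum_rA_r\big(f_{J_r}-(\Lambda f)_i\big).$$
Given the objects, the terms on the right are independent and centered. So the left-hand sides are centered and independent for different $i$, and their mean squared norms $e_i$ satisfy
$$e_i\le\kappa\operatorname{var}_i(f).\tag{11}$$

(i) Here $f'=\hat f$, and so
$$\mathbf E\bar f'=\bar f,\qquad\mathbf E\|\bar f'-\bar f\|^2=\sum_iV_i^2e_i,\qquad\mathbf ED(f')^2=D(\Lambda f)^2+\sum_iV_i(1-V_i)e_i.\tag{12}$$
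By (1) and (11), $\mathbf ED(f')^2\le\kappa D(f)^2+(1-\kappa)D(\Lambda f)^2$. This gives the first assertion. The same relations give
$$D(f)^2-\mathbf ED(f')^2\ge\sum_iV_i\Big(\frac1\kappa-1+V_i\Big)e_i\ge\frac{1-\kappa+\kappa V_*}{\kappa V_*}\,\mathbf E\|\bar f'-\bar f\|^2 .$$
Summing over time, we see that the martingale $\bar f^{(t)}$ satisfies the stated variance bound for every $t$. It therefore converges in mean square, and by Proposition 1 its limit is $f_\infty$.

(ii) Either $f_i'=\hat f_i$, or $\hat f_i$ lies outside the ball and $f_i'$ inside it. In both cases $\|f_i'-g\|\le\|\hat f_i-g\|$. Hence
$$\mathbf E\|f_i'-g\|^2\le\|(\Lambda f)_i-g\|^2+e_i\le\sum_j\lambda_{ij}\|f_j-g\|^2-(1-\kappa)\operatorname{var}_i(f).$$
Put $W(f)=\sum_iV_i\|f_i-g\|^2$, so that $W\ge D^2$. By (1),
$$\mathbf EW(f')\le W(f)-(1-\kappa)(1-\alpha^2)D(f)^2 .$$
The maximal inequality for non-negative supermartingales gives the first assertion. Summation over time gives the second. □

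### 6.2 Proof of Theorem 3

Identify $\mathcal H$ with $\mathbb R^d$ through the orthonormal basis consisting of $\sqrt d$ times the coordinate functions. Then $A_r=Gx_rx_r^{\mathrm T}$ with $G=(\sum_sx_sx_s^{\mathrm T})^{-1}$. By rotation invariance, $\mathbf E\|A_1u\|^2$ is the same for all unit vectors $u$. Averaging over an orthonormal basis gives
$$\kappa=\frac1d\,\mathbf E\sum_r\|Gx_r\|^2=\frac1d\,\mathbf E\operatorname{tr}G .$$

We estimate this by integration by parts, as is done for Wishart matrices in [Haff 1979]. For $\varepsilon>0$ let $G_\varepsilon=(\varepsilon\,\mathrm{Id}+\sum_sx_sx_s^{\mathrm T})^{-1}$ and $\ell_r=\langle x_r,G_\varepsilon x_r\rangle$. As a function of $x_r\in\mathbb R^d$, the smooth function $-\frac12\ln\det G_\varepsilon$ has gradient $G_\varepsilon x_r$ and Hessian
$$H_r=(1-\ell_r)G_\varepsilon-G_\varepsilon x_rx_r^{\mathrm T}G_\varepsilon .$$
Its spherical Laplacian in $x_r$ is therefore
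$$\operatorname{tr}H_r-\langle x_r,H_rx_r\rangle-(d-1)\ell_r=(1-\ell_r)\operatorname{tr}G_\varepsilon-\|G_\varepsilon x_r\|^2-d\,\ell_r+2\ell_r^2 ,$$
and this has mean zero. Sum over $r$, and use $\sum_r\ell_r\le d$ and $\sum_r\|G_\varepsilon x_r\|^2\le\operatorname{tr}G_\varepsilon$. We obtain
$$(m-d-1)\,\mathbf E\operatorname{tr}G_\varepsilon\le d^2-2\,\mathbf E\sum_r\ell_r^2 .$$
The inequality persists at $\varepsilon=0$, by monotone convergence on the left and bounded convergence on the right.

At $\varepsilon=0$ we have $\sum\ell_r=d$. Hence $\sum\ell_r^2\ge d^2/m$, with equality only if every $\ell_r$ equals $d/m$. If $x_2,\dots,x_m$ span $x_1^\perp$ then $\ell_1=1$, so the inequality is strict on a non-empty open set. Thus
$$\kappa<\frac{d(m-2)}{m(m-d-1)}=1-\frac{(m-1)(m-2d)}{m(m-d-1)}.\qquad\square$$

## 7 Additional considerations

### 7.1 On other settings

A setting other than the spherical one may need more than $2d$ examples. Under a quantitative form of genericity, some fixed number is enough for Theorem 2 to apply.

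**Proposition 4** *Suppose there are $C,a>0$ such that $\rho\{|h|\le t\}\le Ct^a$ for all $t>0$ and all $h$ of norm $1$. Then $\kappa(m)\to0$ as $m\to\infty$.*

PROOF. By (4), $\kappa\le L^2\,\mathbf E\operatorname{tr}S^{-1}$. When $m=d$, $\det S$ is the product of the squared distances from each $\phi(x_r)$ to the span of its predecessors. Each distance is at most $t$ with probability at most $Ct^a$. Since $\|S\|\le dL^2$, the least eigenvalue of $S$ is at most $t$ with probability at most $C''t^{a/(2d)}$, for some constant $C''$.

When $m=nd$, the operator $S$ dominates each of $n$ independent blocks, so this bound is raised to the power $n$. Hence $\mathbf E\operatorname{tr}S^{-1}<\infty$ once $na>2d$. By the law of large numbers, $\operatorname{tr}S^{-1}$ decreases to $0$ as points are added. Dominated convergence finishes the proof. □

### 7.2 On what is not proved

For compact $\mathcal F$, Theorem 1 shows that disagreement reaches a fixed size, but it does not say how long it stays there. Theorem 2 treats balls and no other compact classes. The probability bound in Theorem 1 is useful only when $\lambda_*$ is at most a small multiple of $1/\ln k$, so large societies of bounded degree are not covered. Finally, the constants $p_0,T,c$ are not explicit.

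## 8 Some examples revisited

### 8.1 Small societies

Take the spherical setting with $\mathcal F=\mathcal H$ and $m\ge d+2$. Then (11) is an equality. For a well-mixed society of $k\ge2$ agents, (12) becomes
$$\mathbf ED(f^{(t)})^2=\big(\kappa(1-1/k)\big)^tD(f^{(0)})^2 .$$
We have $d/(m-d+1)\le\kappa<d/(m-d-1)$, by Mourtada's bound and Theorem 3. So the mean square decays if $m\ge(2-1/k)d+1$ and grows if $m<(2-1/k)d-1$. In this sense two agents need about $3d/2$ examples, and the requirement approaches $2d$ as the society grows.

Consider also the mother and baby of [Cucker, Smale, and Zhou 2004, Example 4], where the baby has inertia $\theta$. Each step multiplies the mean squared distance between their languages by exactly $\theta^2+\kappa\theta(1-\theta)$. For small $\theta$, therefore, $d+2$ examples suffice. When $d\ge3$, this sample size is enough to learn a language from one teacher and too small to maintain it in a large community.

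### 8.2 Vocabularies

Let $X$ consist of $d$ objects and let $\mathcal H$ be the space of all functions on $X$, as for one formant in the vowel model of [Cucker, Smale, and Zhou 2004, Example 3]. This setting is not generic. Least squares averages the signals heard for each object, and we may let an agent keep her old signal for any object she has not heard. The range of signals in use for an object then never increases, whatever $m$ is.

So genericity cannot be dropped from Theorem 1. The instability appears when a learner infers the signal for one object from the signals she has heard for others.
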